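# A CAUSAL HIERARCHY FOR AGENTS WITH A KNOWN CAUSAL DIAGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent judges a past decision by ranking the actions it could have taken. The Agent Causal Hierarchy Theorem (Anonymous, 2027) states that experiments almost never determine all such rankings. It assumes a two-valued utility and an observer who knows only the temporal order of the variables, and its generic witness is a tie against a strict preference. Does knowing the causal diagram help? We prove that, for every real-valued utility and every diagram with at most one hidden confounder in which the action can affect the outcome, almost every agent with sufficiently many actions has a counterfactual query on which *every* ranking of a constant fraction of the actions is compatible with all experiments. The confounder may affect all variables, so this covers arbitrary exclusion restrictions under unrestricted confounding. Both qualifications are needed. With few actions, or with two confounders and any number of actions, experiments can determine all counterfactual preferences on an open set of agents. In the original setting, we show that strict reversals are generic from three actions on, and that the probability of determining a fixed harm ranking, previously known to tend to zero, equals zero past an explicit threshold.

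## 1 INTRODUCTION

When a treatment fails, we ask the physician what would have worked better. Her answer tells us how she understands the case, and we would like to anticipate the corresponding answers of AI agents. We rarely approach this task without background knowledge. We may know, for instance, that a drug acts only through blood pressure, or that an incentive affects health only through the treatment chosen.

This paper asks whether such knowledge, together with all of an agent's experimental beliefs, determines its counterfactual preferences.

The corresponding question for probabilities is well studied. Without assumptions, experiments almost never determine counterfactual probabilities (Bareinboim et al., 2022; Ibeling & Icard, 2021), and Emadi (2026) measures the missing information in bits. Given a diagram, one can decide whether a counterfactual is identified (Shpitser & Pearl, 2007) and bound it otherwise (Balke & Pearl, 1994; Zhang et al., 2022; Bellot, 2026). Bellot et al. (2025) bound an agent's preference gaps from its behaviour. A failure of identification, however, need not affect any ranking.

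The closest work is Anonymous (2027), who introduced preference collapse and proved that it has measure zero for two-valued utilities when only temporal order is known. Their Remark 4 leaves open known graphs, general utilities, and queries that change the context. Our main result is the following.

*With at most one hidden confounder and enough actions, knowing the diagram and all experiments almost always leaves a constant fraction of the actions in arbitrary counterfactual order.*

We also show that the statement is false with two confounders. The hierarchy of preferences can then collapse on an open set where the hierarchy of probabilities does not.

## 2 DIAGRAMS, AGENTS, AND PREFERENCES

We follow the notation of Anonymous (2027). Each variable in $\boldsymbol V$ has a finite domain with at least two values. The action $X$ has $k$ values, and $Y\neq X$ is the outcome.

### 2.1 Diagrams

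**Definition 1** (Diagram). A diagram $\mathcal G$ is a directed acyclic graph on $\boldsymbol V$ together with a list of *hidden confounders*, each with a *scope* contained in $\boldsymbol V$. In a structural causal model compatible with $\mathcal G$, each $V$ is a function of its parents, of a private noise, and of the confounders whose scope contains $V$. Confounders and noises are mutually independent and have arbitrary domains.

An observer who knows nothing about confounding uses a single confounder with scope $\boldsymbol V$. We call this *unrestricted confounding*.

Fixing the exogenous variables turns the mechanism of $V$ into a *response function* $R_V$ from parent values to values of $V$ (Balke & Pearl, 1994). For a value $\boldsymbol v$ of $\boldsymbol V$, let $E(\boldsymbol v,\boldsymbol S)$ be the event that $R_V(\boldsymbol{pa}_V)=v_V$ for all $V\in\boldsymbol S$, with $\boldsymbol{pa}_V$ read from $\boldsymbol v$. Whenever $\boldsymbol v$ agrees with $\boldsymbol z$,

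$$P(\boldsymbol V_{\boldsymbol z}=\boldsymbol v)=P\big(E(\boldsymbol v,\boldsymbol V\setminus\boldsymbol Z)\big).\tag{1}$$

These probabilities, including those with $\boldsymbol Z=\emptyset$, form the *Layer-2 theory* of the model. A model is *positive* if $R=(R_V)_V$ has full support. Almost every model is positive (Appendix B.1).

### 2.2 Agents and their rankings

An agent is a model together with a non-constant utility $\mathcal U:\mathrm{supp}_Y\to\mathbb R$. We rescale $\mathcal U$ to have minimum $0$ and maximum $1$, and write $m$ for its number of values. A *proposition* ranks actions by the score

$$\varphi(x)=\mathbb E[\,\mathcal U(Y_{x,\alpha})\mid\beta\,].\tag{2}$$

Here $\alpha$ is a possibly empty intervention on variables other than $X$ and $Y$, and $\beta$ is an event of positive probability in the unintervened world. A *harm proposition* has empty $\alpha$ and conditions on a factual action and information about its outcome.

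### 2.3 Collapse and free actions

Two agents are *equivalent* if both are compatible with $\mathcal G$ and they share their utility and Layer-2 theory. A proposition *collapses* at an agent if all equivalent agents induce the same ranking. Counterfactual preferences collapse if every proposition does.

Collapse already fails if one tie can be broken. We use a stronger notion.

**Definition 2** (Free set). A set $A$ of actions is *free* for $\varphi$ if every complete preorder on $A$ is the $\varphi$-ranking of $A$ for some equivalent agent.

A free pair gives a strict reversal. A free set of size $n$ gives at least $n!$ compatible rankings.

## 3 AGENT CAUSAL HIERARCHY GIVEN A DIAGRAM

If $X$ is not an ancestor of $Y$, all actions tie and preferences collapse trivially. With one confounder and many actions, this is generically the only way to collapse.

**Theorem 1** (Hierarchy given a diagram). *Let $\mathcal G$ have at most one hidden confounder, and let $X$ be an ancestor of $Y$. There are $c>0$ and $k_0$, depending only on the domain sizes of the variables other than $X$, with the following property. For all $k\ge k_0$ and every utility, every positive agent has a counterfactual proposition with a free set of at least $\max\{2,ck\}$ actions. In particular, collapse is confined to a closed, nowhere dense set of measure zero.*

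A single question thus has $e^{\Omega(k\log k)}$ answers compatible with the diagram and all experiments, out of at most $k^k$ rankings. The formal version, Thm. 3, gives explicit constants and covers many diagrams with several confounders. For unconfounded diagrams and the front-door diagram, it gives $k-1$ free actions and non-collapse for every $k\ge2$.

One might expect generic non-collapse for all $k$ and all diagrams. A single exclusion restriction refutes this.

**Example 1.** Take binary variables $Z\to X\to Y$, unrestricted confounding, and $\mathcal U(y)=y$. Draw factual values $(z_0,x_0,y_0)$ with probabilities proportional to $1,2,4,\dots,128$. Put $t=x_0\oplus y_0$ and

$$R_Z=z_0,\qquad R_X(z_0)=x_0,\qquad R_X(1-z_0)=t,\qquad R_Y(x)=x\oplus t.$$

For all $z,x$, the two events

$$\{R_Z\ne z,\ R_X(z)=x,\ R_Y(x)=1\},\qquad\{R_Z\ne z,\ R_X(z)\ne x,\ R_Y(x)=0\}$$

are null. Their probabilities follow from (1) by inclusion–exclusion, so they are null for every equivalent agent. Every such agent therefore has $Y_x=x\oplus R_X(1-Z)$, and hence $Y_x=Y\oplus X\oplus x$. Its contrast $P(\beta)(\varphi(1)-\varphi(0))$ is a fixed sum $\sum_{\boldsymbol v\in\beta}\pm P(\boldsymbol v)$, which is never zero. All preferences are determined and strict, and they remain so at nearby agents (Lem. 6). □

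**Theorem 2** (Limits of the hierarchy). *Counterfactual preferences collapse on a nonempty open set of agents in each of the following cases, although $X$ is a parent of $Y$.*

*(a) The diagram and utility of Ex. 1.*

*(b) A four-variable diagram with unrestricted confounding, an injective utility on $m$ outcomes, and any $k\le m$. For $k>m$, there is a nonempty open set on which no free set has more than $\lceil k/m\rceil$ actions.*

*(c) A six-variable diagram with two hidden confounders, a two-valued utility, and any $k\geq2$. The domains of the variables other than $X$ do not depend on $k$.*

So $k_0$ and $c$ must depend on the domain sizes, and "one confounder" cannot be replaced by "two".

**Corollary 1** (The two hierarchies differ). *In each case of collapse in Thm. 2, there is a nonempty open set of agents whose counterfactual preferences are all determined but whose counterfactual probabilities are not.*

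Our methods also strengthen the original theorem in its own setting.

**Corollary 2** (Temporal order only). *Suppose only temporal order is known. For every utility and every $k\ge2$, collapse has measure zero. For $k\ge3$, almost every agent has a proposition with a free pair; this can fail for $k=2$. If $k\ge m+2$ and no action has probability above $1/3$ in a given context, each fixed harm proposition in that context collapses with probability zero.*

For a two-valued utility, four actions therefore replace the limit $k\to\infty$. Thm. 4 also treats other fixed propositions. Thm. 5 shows that the asymptotic statement for harm survives in *every* diagram when the mechanisms are noisy.

## 4 DISCUSSION

**Evaluations.** An undetermined tie might be dismissed as harmless. On a free set, the evidence excludes no ordering, and any member may be the agent's best or worst option within the set.

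**Structural assumptions.** Thm. 2 shows that a diagram can suffice to certify all counterfactual preferences. In those examples, an intervention makes one variable report on the mechanism of another. The exclusion restrictions ensure that the report also applies under actions that were not taken.

**Limitations.** We do not classify all diagrams with two or more confounders. The constant $c$ is very small, and we have not optimized it. Our open sets of collapse may also be small.

## 5 CONCLUSION

The hierarchy for preferences holds for arbitrary utilities. With enough actions it holds under arbitrary exclusion restrictions, and a constant fraction of the actions is then entirely unordered. Two independent confounders can make it fail for every number of actions.

# A RELATIONSHIP TO THE AGENT CAUSAL HIERARCHY THEOREM

Anonymous (2027) orders the variables as contexts $\boldsymbol C$, then $X$, then later variables including $Y$. Every such model is compatible with an *order diagram*: a complete acyclic graph in such an order, with unrestricted confounding. Conversely, every model of an order diagram is admissible in that paper. Our results for order diagrams therefore apply to its setting.

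We borrow two ideas from that paper: re-pairing responses that no experiment observes together, and comparing the resulting score intervals. Lem. 1 is a stratified form of its re-pairing lemma. Lem. 2 is the classical Fréchet–Hoeffding bound, whose binary causal form is due to Tian & Pearl (2000).

Exclusion restrictions link responses that are unrelated in an order diagram, and the main work is to find overlapping intervals despite these links. One step uses Carathéodory's theorem, which Rosset et al. (2018) use to bound latent cardinalities. Our counterexamples use parity mechanisms, which are standard in identification theory (Shpitser & Pearl, 2007), and a support argument in the spirit of network rigidity (Renou & Beigi, 2022).

# B FORMAL SETTING AND STATEMENTS

## B.1 Setting

Consider finitely many finite-valued outputs generated from independent sources. There is a bound, depending only on the output domains, such that every attainable output law is attained with sources of at most that cardinality (Rosset et al., 2018, Prop. 1).

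Apply this with outputs $R_V$. All laws of $R$ compatible with $\mathcal G$ are then parameterized polynomially by a compact product of simplices $\Theta$. Its coordinates are the laws of the confounders and the laws of each $R_V$ given its confounders. Measure and topology refer to $\Theta$. Interior points are positive models, and the boundary is closed, nowhere dense and null.

Under unrestricted confounding, one may instead use the polytope $T$ of Layer-2 theories, as Anonymous (2027) does. It is a linear image of the simplex of laws of $R$. Linear maps send relative interiors onto relative interiors (Rockafellar, 1970, Thm. 6.6), so every relative interior point of $T$ comes from a positive model. Our genericity statements therefore hold in $T$ too.

A *component* is a maximal set of variables connected through scopes. Response functions in different components are independent. A component is *complete* if it is a singleton or is itself a scope. Its response functions may then have any joint law. A variable is *unconfounded* if its component is a singleton.

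When $X$ is an ancestor of $Y$, fix a directed path

$$X=W_0\to W_1\to\dots\to W_\ell=Y\tag{3}$$

on which $W_1$ is the only child of $X$. Any shortest path qualifies.

## B.2 Statement for a known diagram

Let $\boldsymbol K$ be the component of $W_1$. Split the response functions of $\boldsymbol K\setminus\{X\}$ as follows.

- The *slice* $\sigma_x$ lists the responses of the children of $X$ in $\boldsymbol K$ at all inputs with $X=x$.
- The *type* $\tau$ lists the response functions of the remaining variables of $\boldsymbol K\setminus\{X\}$.

Let $n_\sigma$, $n_\tau$ and $n_X$ be the numbers of possible slices, types and parent values of $X$. None depends on $k$.

Fix any value $\boldsymbol v^*$ of $\boldsymbol V\setminus\{X\}$ whose outcome has utility $0$. Let $\alpha$ hold the children of $X$ outside $\boldsymbol K$ at their values in $\boldsymbol v^*$. For an action $x_0$, put

$$\varphi_{x_0}(x)=\mathbb E[\,\mathcal U(Y_{x,\alpha})\mid X=x_0,\ \boldsymbol v^*\,].$$

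**Theorem 3** (Hierarchy given a diagram, formal). *Suppose $\boldsymbol K$ is complete. At every positive agent there is an $x_0$ such that $\varphi_{x_0}$ has a free set $A$ of the following size.*

*(a) If $\boldsymbol K$ consists of children of $X$, then $|A|=k-1$. Moreover, $\varphi_{x_0}$ does not collapse, even for $k=2$.*

*(b) If $X\in\boldsymbol K$, then*
$$|A|\ge n_\sigma^{-n_\tau}\Big(\frac{k}{1+2^{n_X}n_X^2n_\tau n_\sigma}-2n_\tau-1\Big).$$

*(c) If $X$ and its children outside $\boldsymbol K$ are unconfounded, then with $d=n_\tau n_\sigma$,*
$$|A|\ge\frac12\Big(\frac{k}{(2n_\sigma)^{n_\tau}\,d!\,d^2}-1\Big).$$

## B.3 Statements for temporal order and fixed propositions

In an order diagram, call an agent *regular* at a context $\boldsymbol c$ if the events $\{\boldsymbol c,X=x,\mathcal U(Y)=u\}$ and $\{\boldsymbol c,X\ne x,\mathcal U(Y_x)=u\}$ have positive probability for all actions $x$ and utility values $u$. Positive agents are regular. So is almost every agent under the product measures of Anonymous (2027, Assump. 3).

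**Theorem 4** (Temporal order). *Let $\mathcal G$ be an order diagram and $\boldsymbol c$ a context.*

*(a) At a regular agent, some harm proposition does not collapse. If $k\ge3$, some harm proposition has a free pair. For $k=2$ and $\boldsymbol V=\{X,Y\}$, there is a nonempty open set on which no proposition has a free pair.*

*In (b)–(d), fix a factual event $\beta\subseteq\{\boldsymbol C=\boldsymbol c\}$ of positive probability and put $p=P(\beta\mid\boldsymbol c)$.*

*(b) Suppose $\beta\subseteq\{X=x_0\}$ and $\max_xP(x\mid\boldsymbol c)\le1/3$. At a regular agent, $\mathbb E[\mathcal U(Y_x)\mid\beta]$ has a free set of size at least $(k-1)/m$.*

*(c) At every agent, $\mathbb E[\mathcal U(Y_x)\mid\beta]$ has a free set of size at least $(1-p)(\sum_a\Delta_a-2)$, where*
$$\Delta_a=\int_0^1\min\{P(\mathcal U(Y_a)>u\mid\boldsymbol c),\ P(\mathcal U(Y_a)\le u\mid\boldsymbol c)\}\,du.$$

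*(d) Suppose $p\le1/3$ and $\boldsymbol c'\ne\boldsymbol c$. At a positive agent, $\mathbb E[\mathcal U(Y_{x,\boldsymbol c'})\mid\beta]$ has a free set of size at least $m^{-n}\lfloor k/(3n)\rfloor$, where $n$ is the number of possible values of $(R_C)_{C\in\boldsymbol C}$.*

In Anonymous (2027, Thm. 5), $p$ stays away from $1$, and the events $\{\Delta_a\ge\varepsilon\}$ are independent with probability at least $\rho$. By (c) and Hoeffding's inequality, $\Omega(k)$ actions are then free, except with probability at most $e^{-\rho^2k/2}$. Part (c) itself requires no independence.

For a general diagram, write $\lambda$ for the value of the confounders and $P(w\mid\boldsymbol{pa},\lambda)=P(R_W(\boldsymbol{pa})=w\mid\lambda)$. Let $n_V=|\mathrm{supp}_{\boldsymbol V\setminus\{X\}}|$.

**Theorem 5** (Every diagram). *Let $X$ be an ancestor of $Y$. Let $\beta=\{X=x_0,Y\in S\}$, where $P(x_0)>0$ and $\emptyset\ne S\subsetneq\mathrm{supp}_Y$. Let $A$ be a set of actions other than $x_0$. Suppose $P(w\mid\boldsymbol{pa},\lambda)\ge\varepsilon>0$ for all values and inputs of $W_1,\dots,W_\ell$, where for $W_1$ this is required only at actions in $A\cup\{x_0\}$. Then $\mathbb E[\mathcal U(Y_x)\mid\beta]$ has a free set of size at least $(\varepsilon/n_V)^{2\ell}|A|$. If $A\neq\emptyset$, some score is not determined.*

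## B.4 Main-text results

*Proof of Thm. 1.* With at most one confounder, every component is complete. If $X\in\boldsymbol K$, use Thm. 3(b). If $\boldsymbol K=\{W_1\}$, use Thm. 3(a). Otherwise $\boldsymbol K$ is the scope of the confounder and excludes $X$, so Thm. 3(c) applies. The numbers $n_\sigma,n_\tau,n_X$ are bounded in terms of the domains of $\boldsymbol V\setminus\{X\}$. □

*Proof of Cors. 1 and 2.* For Cor. 1, intersect the open sets of Thm. 2 with the interior of $\Theta$, where Thm. 5 applies with some $\varepsilon>0$. Cor. 2 follows from Thm. 4(a) and (b). □

# C OBSERVATIONAL DATA AND INTERVENTIONAL RANKINGS

The observational half of the hierarchy also survives exclusion restrictions. We carry the fill-in argument of Manski (1990) along the path (3).

**Theorem 6.** *Suppose confounding is unrestricted, $X$ is an ancestor of $Y$, and $P(\boldsymbol V)$ has full support. Let $\boldsymbol c$ be a value of some non-descendants of $X$, other than $X$. Then every complete preorder on the actions is the ranking by $\mathbb E[\mathcal U(Y_x)\mid\boldsymbol c]$ in some model compatible with $\mathcal G$ and $P(\boldsymbol V)$.*

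*Proof. Strategy.* Each untaken action may trigger a change that travels along the path and ends in a best or worst outcome.

Independently draw $\boldsymbol v\sim P$ and a fair sign. Given the sign $\pm$, mark each action $a$ with probability $t_a^\pm$.

Every variable outputs its value in $\boldsymbol v$, with two exceptions. First, $W_1$ *deviates* if its input action is marked and differs from $v_X$. Second, for $i\ge2$, $W_i$ deviates if its input $W_{i-1}$ differs from its value in $\boldsymbol v$. A deviating $W_i$ with $i<\ell$ outputs some other value. A deviating $Y$ outputs a best or worst outcome according to the sign.

Without intervention, $\boldsymbol V=\boldsymbol v$. Conditionally on $\boldsymbol c$,

$$\mathbb E\,\mathcal U(Y_a)=\mathbb E\,\mathcal U(Y)+\tfrac12t_a^+\,\mathbb E[1-\mathcal U(Y);X\ne a]-\tfrac12t_a^-\,\mathbb E[\mathcal U(Y);X\ne a].$$

The last two expectations are positive. The scores therefore range independently over a neighbourhood of $\mathbb E\,\mathcal U(Y)$. □

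# D EXPERIMENTAL DATA AND COUNTERFACTUAL RANKINGS

We repeatedly use one observation. Suppose equivalent agents realize every score vector in a product of intervals $\prod_aI_a\subseteq[0,1]^A$. Then any actions whose intervals share an interior point form a free set. Averaging over points of $[0,1]$ shows that

$$\text{some free set has size at least }\textstyle\sum_a\mathrm{length}(I_a).\tag{4}$$

## D.1 Re-pairing within strata

**Lemma 1** (Re-pairing). *Let $\boldsymbol K$ be a complete component, and let $\sigma_a$, $a\in A$, be disjoint lists of entries of its response functions. Let $B$ and the* strata *$H_{a,t}$ be events determined by these response functions, with the strata of each $a$ disjoint. Assume:*

*(i) altering the $\sigma_a$ on their respective strata changes neither $B$ nor any stratum;*

*(ii) each event $E(\boldsymbol v,\boldsymbol S)$ with $\boldsymbol S\subseteq\boldsymbol K$ involves at most one $\sigma_a$, and within each stratum of that $a$ it is determined by $\sigma_a$.*

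*On every stratum $H_{a,t}$, choose any coupling of the laws of $\sigma_a$ and $\mathbb 1_B$. Then one equivalent model realizes all these couplings.*

*Proof.* On $H_{a,t}$, redraw $\sigma_a$ from its chosen conditional law given $\mathbb 1_B$, using fresh randomness. By (i), the redraws do not interfere. The law of $\sigma_a$ on each stratum is preserved, so by (ii) every $P(E(\boldsymbol v,\boldsymbol S))$ with $\boldsymbol S\subseteq\boldsymbol K$ is preserved. The probabilities (1) factor over components, so they are preserved too. Completeness of $\boldsymbol K$ makes the new law compatible with $\mathcal G$. □

**Lemma 2** (Range on one stratum). *Let $H$ be a stratum for $\sigma$, and let $\psi(\sigma)\in[0,1]$. Put $h=P(H)$, $p=P(B\cap H)$ and $e(u)=P(H,\psi(\sigma)>u)$. Over all couplings, $\mathbb E[\psi(\sigma);B\cap H]$ ranges over*

$$\Big[\int_0^1(e(u)-h+p)_+\,du,\ \int_0^1\min\{p,e(u)\}\,du\Big].\tag{5}$$

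*This interval has length $\int_0^1\min\{p,h-p,e(u),h-e(u)\}\,du$.*

*If $0<p\le h/2$ and $\mu$ is a median of $\psi(\sigma)$ on $H$, the interval contains $p\mu$. It extends strictly above (below) $p\mu$ if $\psi(\sigma)$ is above (below) $\mu$ with positive probability on $H$.*

*Proof.* The expectation equals $\int_0^1P(B\cap H,\psi(\sigma)>u)\,du$. Its integrand lies between the two integrands in (5). Giving $B$ the lowest, or highest, values of $\psi$ attains the respective bound for all $u$ at once. Mixtures fill the interval, and subtraction gives its length.

Now let $0<p\le h/2$. For $u<\mu$ we have $e(u)\ge h/2\ge p$. The upper integrand is then $p$, and the lower one is at most $p$, strictly so when $e(u)<h$. For $u\ge\mu$ we have $e(u)\le h/2\le h-p$. The lower integrand is then $0$, and the upper one is positive when $e(u)>0$. The remaining claims follow by integration. □

**Lemma 3** (Common medians). *In the situation of Lem. 1, let $B$ be partitioned into $n$ possibly empty pieces $B_t$, with $B_t\subseteq H_{a,t}$ and $P(B_t)\le P(H_{a,t})/2$ for all $a,t$. Suppose*
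$$P(B)\varphi(a)=\sum_t\mathbb E[\psi_t(\sigma_a);B_t],$$
*where each $\psi_t$ takes at most $r$ values, all in $[0,1]$. Suppose that for some $t$ with $P(B_t)>0$, the function $\psi_t$ is non-constant and takes each of its values with positive probability on every $H_{a,t}$. Then $A$ has a free subset of size at least $|A|/r^n$.*

*Proof.* For each $a$ and each $t$ with $P(B_t)>0$, choose a median of $\psi_t(\sigma_a)$ on $H_{a,t}$ among the values of $\psi_t$. At least $|A|/r^n$ actions have the same vector of medians $(\mu_t)$. By Lem. 2, their ranges for $P(B)\varphi(a)$ all contain $\sum_tP(B_t)\mu_t$. The distinguished $\psi_t$ has a value on one side of $\mu_t$, so all these ranges extend strictly to that side. They therefore share an interior point. □

## D.2 Proof of the theorem for a known diagram

For a type $t$, let $\Sigma_t$ be the set of slices that, together with $t$, satisfy the equations of $\boldsymbol K\setminus\{X\}$ at $\boldsymbol v^*$. The conditioning event of $\varphi_{x_0}$ is $B\cap B'$, where

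$$B=E((x_0,\boldsymbol v^*),\boldsymbol K),\qquad B'=E((x_0,\boldsymbol v^*),\boldsymbol V\setminus\boldsymbol K).$$

If $X\notin\boldsymbol K$, then $B=\{\sigma_{x_0}\in\Sigma_\tau\}$. If $X\in\boldsymbol K$, then $B$ also requires $R_X$ to return $x_0$ at $\boldsymbol v^*$. We will change the model only inside $\boldsymbol K$.

**Lemma 4** (Reduction to slices). *There are functions $\psi_t$ with values in $[0,1]$, unaffected by such changes, with*
$$\varphi_{x_0}(a)=\mathbb E[\psi_\tau(\sigma_a)\mid B].$$
*Each $\psi_t$ vanishes on $\Sigma_t$. For some $t^*$ with $\Sigma_{t^*}\ne\emptyset$, the function $\psi_{t^*}$ is not identically zero. In case (c), the $\psi_t$ do not depend on $x_0$.*

*Proof.* Under $do(a,\alpha)$, the only active mechanisms that read $X$ are those of its children in $\boldsymbol K$. Hence $\mathcal U(Y_{a,\alpha})=F(\tau,\sigma_a,R')$. Here $F$ does not depend on $a$, and $R'$ lists the response functions of the variables outside $\boldsymbol K$ other than $X$ and its children. Set $\psi_t(\sigma)=\mathbb E[F(t,\sigma,R')\mid B']$. Independence of components gives the formula.

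If $\sigma\in\Sigma_t$ and $B'$ holds, all active equations are satisfied at $\boldsymbol v^*$. The outcome is then that of $\boldsymbol v^*$, so $\psi_t(\sigma)=0$.

Next choose $t^*$ and a value of $R'$ that satisfy their equations at $\boldsymbol v^*$, with the following behaviour at other inputs. Each $W_i$ with $2\le i<\ell$ departs from $\boldsymbol v^*$ whenever $W_{i-1}$ does. If $\ell\ge2$, then $Y$ takes a best outcome whenever $W_{\ell-1}$ departs. Choose a slice $\sigma^*$ in which $W_1$ always departs from $\boldsymbol v^*$, taking a best outcome if $\ell=1$. These choices give $F=1$. By positivity, the chosen value of $R'$ has positive probability given $B'$. Thus $\psi_{t^*}(\sigma^*)>0$.

In case (c), the equations in $B'$ that mention $x_0$ concern unconfounded variables not listed in $R'$. They do not affect its conditional law. □

*Proof of Thm. 3(a). Strategy.* We condition on the action that is least likely to produce the observed values.

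There is only one type, so we drop its index. Choose $x_0$ to minimize $P(\sigma_x\in\Sigma)$. Apply Lem. 1 to all $a\ne x_0$, with the whole space as the only stratum. Since $P(\sigma_a\in\Sigma)\ge P(B)$, we can arrange $\sigma_a\in\Sigma$ throughout $B$, which gives score $0$. Placing some mass of $\sigma^*$ on $B$ gives a positive score. All $k-1$ ranges thus contain a common interval $[0,\delta]$ with $\delta>0$. The score of $x_0$ is always $0$, so collapse also fails when $k=2$. □

*Proof of Thm. 3(b). Strategy.* A unit that took $x_0$ may take $a$ in some other experiment, which constrains its slice $\sigma_a$. We pass to a sparse equivalent model and find many actions with no such links between them.

*Step 1: a sparse model.* An event $E(\boldsymbol v,\boldsymbol S)$ with $\boldsymbol S\subseteq\boldsymbol K$ and $v_X=x$ is determined by

$$\big(R_X^{-1}(x),\ \tau,\ \sigma_x\big).\tag{6}$$

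This triple has at most $L=2^{n_X}n_\tau n_\sigma$ values. Preserving its law for every $x$ imposes at most $kL$ linear equations on the law of $(R_V)_{V\in\boldsymbol K}$. These equations imply total mass one. By Carathéodory's theorem for cones, they have a nonnegative solution with at most $kL$ atoms. Pass to this equivalent model. The laws of the triples (6) remain those of the positive agent.

*Step 2: unlinked actions.* Join two actions if both lie in the range of $R_X$ at some atom. Each atom contributes at most $n_X^2/2$ edges, so the average degree is at most $Ln_X^2$. By Turán's theorem there is an independent set of at least $k/(1+Ln_X^2)$ actions. For $x$ in this set, the events $D_x=\{x\in\operatorname{range}R_X\}$ are pairwise disjoint.

For each $t$, at most two of these actions have $P(D_x\mid\tau=t)>1/3$. Discard all such actions, at most $2n_\tau$ in total. If none remain, the claimed bound is negative. Otherwise, let $x_0$ be one remaining action and let $A$ contain the others.

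*Step 3: re-pairing.* For $a\in A$ take the strata $H_{a,t}=\{\tau=t\}\setminus D_a$. On each stratum the first two entries of (6), with $x=a$, are constant. Hence Lem. 1 applies.

Since $B\subseteq D_{x_0}$, the piece $B_t=B\cap\{\tau=t\}$ lies in $H_{a,t}$, and

$$P(B_t)\le\tfrac13P(\tau=t)\le\tfrac12P(H_{a,t}).$$

The laws of (6) were preserved, so $\sigma_a$ has full support on $H_{a,t}$, and $P(B_{t^*})>0$. Lems. 3 and 4 give a free set of size at least $|A|/n_\sigma^{n_\tau}$. □

When $X\notin\boldsymbol K$, the event $B$ may fill most of a stratum, and medians no longer suffice. The next lemma handles those strata.

**Lemma 5** (Choice of the factual action). *Given $n\ge1$ vectors $g_a\in[0,\infty)^d$, there are an index $x_0$ and a point that lies in at least $n/(d!\,d^2)$ of the intervals*

$$\Big[\sum_j(g_{aj}-g_{x_0j})_+,\ \sum_jg_{aj}\Big].\tag{7}$$

*Proof.* Keep at least $n/d!$ vectors whose coordinates are ordered alike, and relabel so that $g_{a1}\ge\dots\ge g_{ad}$. Let $M_j$ be the maximum of $g_{aj}$ over these vectors, and put $M_{d+1}=0$. Then $M_1\ge\dots\ge M_{d+1}$. For some $J\le d$, at least a fraction $1/d$ of the kept vectors satisfy $M_{J+1}\le g_{a1}\le M_J$.

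Let $x_0$ be a kept index attaining $M_J$, and consider any such $a$. For $j\le J$ we have $g_{x_0j}\ge M_J\ge g_{aj}$. For $j>J$ we have $g_{aj}\le M_{J+1}$. The lower end of (7) is therefore at most $(d-1)M_{J+1}$. The length of (7) is
$$\sum_j\min\{g_{aj},g_{x_0j}\}\ge g_{a1}\ge M_{J+1}.$$
So the interval contains one of the points $iM_{J+1}$ with $0\le i<d$. Take the most frequent one. □

*Proof of Thm. 3(c). Strategy.* We use medians on strata where $B$ is small, and Lem. 5 on the rest.

Let $p_{xt}=P(\tau=t,\sigma_x\in\Sigma_t)$. Call $t$ *heavy* for $x$ if $p_{xt}>P(\tau=t)/2$. Classify the actions by their set of heavy types and by chosen medians $\mu_t$, among the values of $\psi_t$, of $\psi_t(\sigma_x)$ given $\tau=t$. This is possible before choosing $x_0$, by the last claim of Lem. 4. Some class has $n\ge k/(2n_\sigma)^{n_\tau}$ members. We work within it.

For heavy $t$, let $0=u_0<u_1<\cdots$ be the values of $\psi_t$. For $i\geq 1$ define

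$$g_{x,(t,i)}=(u_i-u_{i-1})\,P(\tau=t,\ \psi_t(\sigma_x)\ge u_i).$$

Pad these vectors with zeros to $d$ coordinates, and choose $x_0$ by Lem. 5. Apply Lem. 1 to the other actions of the class, with strata $\{\tau=t\}$.

On a heavy stratum put $h=P(\tau=t)$, $p=p_{x_0t}$ and $e_x(u)=P(\tau=t,\psi_t(\sigma_x)>u)$. Since $\psi_t$ vanishes on $\Sigma_t$,

$$e_a(u)\le h-p_{at}<h/2<p,\qquad e_{x_0}(u)\le h-p.$$

Thus (5) contains $[\int(e_a-e_{x_0})_+,\int e_a]$. Summing over heavy strata gives exactly (7). Each other stratum can contribute $p_{x_0t}\mu_t$, which does not depend on $a$. Hence at least $n/(d!\,d^2)-1$ actions have ranges with a common point.

On the stratum $t^*$, positivity gives $0<p<h$, and $0<e_a(u)<h$ for small $u$. By Lem. 2, every range has positive length. At least half of the ranges through the common point extend to the same side of it, and the corresponding actions are free. □

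## D.3 Proof of the theorem for temporal order

*Proof of Thm. 4. Strategy.* In an order diagram, all units in a context that did not take $a$ form one stratum for $a$.

For (a)–(c), let $\sigma_a$ list the responses of the later variables at inputs with $\boldsymbol C=\boldsymbol c$ and $X=a$. Take the single stratum $H_a=\{\boldsymbol C=\boldsymbol c,X\ne a\}$. An event $E(\boldsymbol v,\boldsymbol S)$ involves $\sigma_a$ only if $\boldsymbol v$ has context $\boldsymbol c$ and action $a$. On $H_a$, the context equations at such a $\boldsymbol v$ hold and the action equation fails. Factual events do not read $\sigma_a$ on $H_a$. Thus Lem. 1 applies with $B=\beta$. Probabilities in (a)–(c) are conditional on $\boldsymbol c$.

*(a)* For each $a$ choose a utility value $u_a$ with

$$P(H_a,\ \mathcal U(Y_a)=u_a)\ge P(H_a,\ \mathcal U(Y)=u_a).$$

One exists because both sides sum to $P(H_a)$ over utility values. For any $x_0\ne a$, put $\beta=\{X=x_0,\mathcal U(Y)=u_a\}$. We can fill $\beta$ with slices $\sigma_a$ of utility $u_a$, so that $\varphi(a)=u_a=\varphi(x_0)$. By regularity, exchanging a small mass of slices raises $\varphi(a)$ if $u_a<1$, and another exchange lowers it if $u_a>0$. Hence $\varphi$ does not collapse.

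If some $u_a$ lies in $(0,1)$, then $\{a,x_0\}$ is free. Otherwise, when $k\ge3$, two actions $a,b$ have $u_a=u_b\in\{0,1\}$. Take a third action as $x_0$. Both ranges extend from $u_a$ in the same direction, so $\{a,b\}$ is free.

Now let $k=2$ and $\boldsymbol V=\{X,Y\}$. Let $\gamma$ be the smallest gap between utility values. Consider the open set defined by the Layer-2 inequality

$$P(X=0,\mathcal U(Y_1)<1)+P(X=1,\mathcal U(Y_0)>0)<\gamma\min_{x,y}P(x,y).$$

It is nonempty because outcomes under untaken actions can be assigned freely. If $\beta$ contains a cell $(0,y)$ with $\mathcal U(y)<1$ or a cell $(1,y)$ with $\mathcal U(y)>0$, the inequality forces $\varphi(1)>\varphi(0)$. Otherwise $\mathcal U(Y_1)\le\mathcal U(Y_0)$ throughout $\beta$. Neither case allows a strict reversal.

*(b)* For $a\ne x_0$ we have $\beta\subseteq H_a$ and $p\le1/3\le P(H_a)/2$. Apply Lem. 3 with $n=1$ and $r=m$.

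*(c)* Assume $p<1$, since otherwise there is nothing to prove. Put $s_a=P(X=a\mid\beta)$ and $s'_a=P(X=a\mid\beta^c)$. The parts of $H_a$ inside and outside $\beta$ have masses $p(1-s_a)$ and $(1-p)(1-s_a')$.

With $e,h$ as in Lem. 2 for $\mathcal U(Y_a)$ on $H_a$, let $\Delta_a'=\int_0^1\min\{e,h-e\}$. Then $\Delta_a-P(X=a)\le\Delta_a'\le1/2$. The contribution of $\{X=a\}$ to $\varphi(a)$ is fixed. Since the minimum of three numbers in $[0,1]$ is at least their product, the range of $\varphi(a)$ has length at least

$$(1-p)(1-s_a)(1-s_a')\Delta_a'\ \ge\ (1-p)\Big(\Delta_a-P(X=a)-\frac{s_a+s_a'}2\Big).$$

Sum over $a$ and apply (4).

*(d)* Let $\tau=(R_C)_{C\in\boldsymbol C}$. For a context $\boldsymbol b$, let $\rho_{\boldsymbol b}$ list the responses of $X$ and of the later variables at that context. Each event $E(\boldsymbol v,\boldsymbol S)$ depends only on $\tau$ and one $\rho_{\boldsymbol b}$. We apply Lem. 1 three times.

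First redraw $\rho_{\boldsymbol c}$ independently on the stratum $\{\boldsymbol C=\boldsymbol c\}$, where all context equations at $\boldsymbol c$ hold. Afterwards $P(\beta\mid\tau=t)\le1/3$ for every $t$.

Split the actions into $3n$ groups of size at least $\lfloor k/(3n)\rfloor$. For each $t$, at most two groups contain $X_{\boldsymbol c'}$ with conditional probability above $1/3$. So some group $A$ has $P(X_{\boldsymbol c'}\in A\mid\tau=t)\le1/3$ for all $t$. Re-pair $\rho_{\boldsymbol c'}$ on the strata $\{\tau=t\}$ so that $\beta$ is disjoint from $\{X_{\boldsymbol c'}\in A\}$.

Finally, for $a\in A$, consider the responses of the later variables at $(\boldsymbol c',a)$, with strata $\{\tau=t,X_{\boldsymbol c'}\ne a\}$. Each stratum contains $\beta\cap\{\tau=t\}$ and has at least twice its mass. The law of $(\tau,\rho_{\boldsymbol c'})$ is unchanged and has full support. Lem. 3 applies with $r=m$. □

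## D.4 Proof of the theorem for every diagram

*Proof of Thm. 5. Strategy.* We perturb the dependence between responses at different inputs along the path, keeping the law at each input fixed. One mixed derivative of each score can be computed exactly.

Given $\lambda$, the response functions are independent. By (1), the Layer-2 theory depends only on the law of $\lambda$ and on the kernels $P(w\mid\boldsymbol{pa},\lambda)$. We preserve both.

*The perturbation.* For each $W_i$, $i\geq1$, choose distinct values $w_i^+,w_i^-$, and set $\eta_i=\mathbb 1_{\{w_i^+\}}-\mathbb 1_{\{w_i^-\}}$. For $Y$, choose $w_\ell^+\in S$ and $w_\ell^-\notin S$ with utilities differing by at least $1/2$. This is possible: if $S$ does not separate a given best and worst outcome, any outcome on the other side differs from one of them by at least $1/2$.

Start with the responses of $W_i$ independent across inputs, given $\lambda$. For a value $w$ of $W_{i-1}$, restricted to $A\cup\{x_0\}$ when $i=1$, put

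$$G_{i,w}=\sum_{\boldsymbol{pa}:\,W_{i-1}=w}\frac{\eta_i(R_{W_i}(\boldsymbol{pa}))}{P(R_{W_i}(\boldsymbol{pa})\mid\boldsymbol{pa},\lambda)}.$$

Given $\lambda$, these variables are independent, have mean zero, and are bounded in absolute value by $n_V/\varepsilon$. Let $\delta=(\varepsilon/n_V)^2$. For parameters $s_a,t_i\in[-\delta,\delta]$, multiply the conditional laws of $R_{W_1}$ and of $R_{W_i}$, $i\ge2$, respectively by

$$\prod_{a\in A}(1+s_aG_{1,x_0}G_{1,a}),\qquad 1+t_iG_{i,w_{i-1}^+}G_{i,w_{i-1}^-}.$$

These are probability densities, and they preserve all single-input laws. Each depends on $\lambda$ only through the confounders of the variable concerned. So all the resulting models are equivalent to the original one.

For $i\ge2$, the joint law of the responses at two inputs gains the term $t_i\,\eta_i\otimes\eta_i$ if one input has $W_{i-1}=w_{i-1}^+$ and the other has $w_{i-1}^-$. Otherwise it is unchanged. For $W_1$, the joint law at inputs with actions $x_0$ and $a$ gains $s_a\,\eta_1\otimes\eta_1$.

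*The mixed coefficient.* Given $\lambda$, the law of $(\boldsymbol V,\boldsymbol V_a)$ is the product of the factual kernel of $X$ and the two-input laws of the other variables. Hence $P(\beta)\varphi(a)$ is multilinear in $s_a,t_2,\dots,t_\ell$ and involves no other $s_b$.

To find the coefficient of $s_at_2\cdots t_\ell$, replace each path factor by its added term and sum out the variables in reverse topological order.

- The factor of $Y$ contributes $\mathcal U(w_\ell^+)-\mathcal U(w_\ell^-)$.
- Each earlier $W_i$, $i\geq1$, must take its two chosen values in the two worlds, in either order. It contributes $-2$.
- Off-path factors after $X$ sum to one. The remaining factors, averaged over $\lambda$, give $P(x_0)$.

The coefficient is therefore $(-2)^{\ell-1}(\mathcal U(w_\ell^+)-\mathcal U(w_\ell^-))P(x_0)$.

Let $b_a(t)$ be the slope of $\varphi(a)$ in $s_a$. Since $P(\beta)\le P(x_0)$, its coefficient of $t_2\cdots t_\ell$ has absolute value at least $1/2$. Averaging $b_a(t)\prod_i\operatorname{sign}(t_i)$ over $t_i=\pm\delta$ extracts $\delta^{\ell-1}$ times this coefficient. So the average of $|b_a(t)|$ is at least $\delta^{\ell-1}/2$, and some choice of signs has $\sum_a|b_a(t)|\ge|A|\delta^{\ell-1}/2$.

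Fix those signs and vary the $s_a$. The scores range independently over intervals of total length at least $\delta^\ell|A|$. Both claims follow, the first by (4). □

## D.5 Proofs of collapse

**Lemma 6** (Stability of strict comparisons). *Let $M^\circ$ have a full-support observational law. There is a neighbourhood of its Layer-2 theory on which every strict comparison $\varphi(a)<\varphi(b)$ shared by all agents equivalent to $M^\circ$ continues to hold.*

*Proof.* There are finitely many triples $(\varphi,a,b)$. If the claim failed, one such comparison would be violated along a sequence in $\Theta$ whose theories converge to that of $M^\circ$. By compactness, a subsequence converges to a model equivalent to $M^\circ$. Scores are continuous there because $P(\beta)>0$. The limit then satisfies $\varphi(a)\ge\varphi(b)$, a contradiction. □

The preimage of this neighbourhood is a nonempty open subset of $\Theta$, and so has positive measure.

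*Proof of Thm. 2. Strategy.* We construct models whose experiments determine every score, choose their parameters to avoid ties, and apply Lem. 6.

For each $\boldsymbol v$, inclusion–exclusion applied to (1) determines the probability that any specified equations hold at $\boldsymbol v$ while other specified equations fail. In all three diagrams $X$ is the only parent of $Y$, so $\alpha$ has no effect on scores.

*(a)* This is Ex. 1.

*(b)* Take edges $X\to Y$ and $Z\to N$, with $Z$ binary, $Y,N\in\mathbb Z_m$, and actions $0,\dots,k-1$. Draw factual values $(z_0,n_0,x_0,y_0)$ from a full-support law $P$. Working modulo $m$, put $t=y_0-x_0$ and

$$R_Z=z_0,\quad R_X=x_0,\quad R_N(z_0)=n_0,\quad R_N(1-z_0)=t,\quad R_Y(x)=t+x.$$

The event $\{R_Z\ne z,R_N(z)=n,R_Y(x)=y\}$ is null whenever $y\ne n+x$. Every equivalent agent thus has $Y_x=R_N(1-Z)+x$, and hence $Y_x=Y+x-X$.

For $a\not\equiv b\pmod m$, it follows that $P(\beta)(\varphi(a)-\varphi(b))=\sum_{\boldsymbol v\in\beta}c_{\boldsymbol v}P(\boldsymbol v)$. The coefficients $c_{\boldsymbol v}$ do not depend on $P$, and they are nonzero because $\mathcal U$ is injective. Choose $P$ off the finitely many hyperplanes on which these sums vanish.

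By Lem. 6, all comparisons between different residue classes are fixed and strict on an open set. There, a free set lies within one residue class. If $k\le m$, all rankings are determined.

*(c) The diagram.* Let $Z,Z'$ be binary, $Y\in\mathbb Z_4$, $N\in\mathbb Z_4\times\{0,1\}$ and $Q\in\mathrm{supp}_N\times\{0,1\}$. Let $\mathcal U(y)=y\bmod2$. The edges are

$$X\to Y,\qquad X\to Q,\qquad Z\to N,\qquad Z'\to Q.$$

The two scopes are $\{Y,N\}$ and $\{Z,Z',N,Q\}$.

*The reference model.* Fix $0<\theta_1<\dots<\theta_k<1$. The first confounder is $(J,\omega)$, and the second is $(z,z',n,q,\omega')$. All these coordinates and $X$ are independent. The variable $J$ has a full-support law $\pi$ on $\mathbb Z_4$. The others are uniform, with $\omega,\omega'\in[0,1]$. Set $Z=z$, $Z'=z'$ and

$$\begin{aligned}
R_Y(x)&=J+\mathbb 1_{\{\omega<\theta_x\}},\\
R_N(z)&=n,&R_N(1-z)&=(J,\mathbb 1_{\{\omega<\omega'\}}),\\
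R_Q(x,z')&=q,&R_Q(x,1-z')&=(n,\mathbb 1_{\{\theta_x<\omega'\}}).
\end{aligned}$$

The observational law has full support.

*All scores are determined.* In any equivalent model, define $(J,I)=R_N(1-Z)$ and $(N^{(x)},I_x)=R_Q(x,1-Z')$. Consider the events in which the equations of $N,Q,Y$ hold, that of $Z'$ fails, and that of $Z$ either fails or holds. Their probabilities determine, for each $x$, the laws of $(J,I,I_x,Y_x)$ and of $(N,N^{(x)})$. Almost surely, therefore, $N=N^{(x)}$, $Y_x\in\{J,J+1\}$, and

$$Y_x=J+1,\ I_x=1\ \Rightarrow\ I=1;\qquad Y_x=J,\ I_x=0\ \Rightarrow\ I=0.\tag{8}$$

By the diagram, $R_Y$ is independent of $(X,Z,Z',R_Q)$. For $x<x'$,
$$P(I_x=1,I_{x'}=0)\ge P(I_x=1)-P(I_{x'}=1)=\theta_{x'}-\theta_x>0.$$
In $\mathbb Z_4$, the event $\{Y_x=Y_{x'}+1\}$ coincides almost surely with $\{Y_x=J+1,Y_{x'}=J\}$. It is independent of $\{I_x=1,I_{x'}=0\}$, and by (8) their intersection is null. So it is null.

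Given $J=j$, the events $\{Y_x=j+1\}$ thus increase with $x$, and their probabilities are $\theta_x$. This determines the law of $R_Y$. Since $N=N^{(1)}$ is a function of $(Z',R_Q)$, the response $R_Y$ is independent of $(X,Z,Z',N,Q)$. The latter has a known law, and $Y=R_Y(X)$. Hence the law of $(\boldsymbol V,R_Y)$ is determined, and with it every score.

*No ties.* In the reference model, for $a<b$ and nonempty $\beta$,

$$P(\beta)\big(\varphi(b)-\varphi(a)\big)=\sum_{j\in\mathbb Z_4}(-1)^j\,\pi_j\,P(\beta,\ \theta_a\le\omega<\theta_b\mid J=j).$$

The conditional probabilities do not depend on $\pi$. They are not all zero: for any $\omega$ and any cell of $\beta$, some $j$ produces the value of $Y$ in that cell. Choose $\pi$ off the finitely many hyperplanes on which these sums vanish. Every comparison is then determined and strict, and Lem. 6 completes the proof. □
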